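\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[T1]{fontenc}
\usepackage[tiny]{titlesec}

\newtheorem{proposition}{\scshape Proposition}
\newtheorem{lemma}{\scshape Lemma}
\theoremstyle{definition}
\newtheorem{exa}{\scshape Example}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ex}{\mathbb{E}}

\title{\large\bf The Convex Hull of Least Cost Influence Maximization under Partial Adoption and on Networks with Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Least cost influence maximization asks for the cheapest partial incentives that activate at least $b$ of the $n$ nodes of a social network. Chen, Pasiliao and Boginski described the convex hull of its solutions for equal influence and $b=n$ on a tree, and left arbitrary adoption open. We determine the values of $b$ for which such a description exists. If $b\in\{0,1,n-1,n\}$, the hull is given by $O(n)$ explicit inequalities in the original variables. For every other $b$, a path already needs $2^{\Omega(n)}$ inequalities, and for any fixed adoption rate strictly between zero and one, the facets for long paths encode the vertices of arbitrary rational polytopes. For all $b$ and all trees we give an exact extended formulation of polynomial size, and hence a polynomial time separation algorithm. We then go beyond trees at full adoption. We introduce cycle entry inequalities and prove that they complete the description for all equal influence data if and only if the cycles of the network are pairwise node-disjoint. On these networks they are separated in linear time. On a simple cycle we also obtain the convex hull for unequal influence.
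\end{abstract}

\section{Introduction}
In the threshold model of Granovetter \cite{Gra}, a person adopts a product or an opinion once enough of his or her contacts have done so. Influence maximization \cite{KKT} and target set selection \cite{Che} ask which people should be seeded to start a large cascade. In the \emph{least cost influence maximization} (LCIM) problem, a planner may instead pay for part of a person's threshold and let the neighbors supply the rest. The aim is to activate a prescribed number of people at the least total payment.

G\"unne\c{c}, Raghavan and Zhang \cite{GRZ1} show that the problem is NP-hard. For trees with equal influence and 100\% adoption they give a greedy algorithm and a totally unimodular extended formulation, which underlies their branch-and-cut method for general graphs \cite{GRZ2}. For unit weights and full adoption, Ehard and Rautenbach \cite{ER} give a polynomial algorithm on graphs of bounded treewidth. Como, Durand and Fagnani \cite{CDF} bound the optimal cost of full adoption and compute it for several networks. Valid inequalities for general graphs are due to Fischetti et al.\ \cite{FKLMR} and to Ferreira, Pessoa and Vidal \cite{FPV}. Raghavan and Zhang \cite{RZ} describe the polytope of weighted target set selection, which has no partial payments, on trees and on cycles.

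The closest work is that of Chen, Pasiliao and Boginski \cite{CPB}. For a tree with equal influence and 100\% adoption, they prove that one additional inequality per node gives the convex hull in the original variables \cite[Proposition 12]{CPB}. They state the convex hull for arbitrary adoption on a tree as an open question. For networks with cycles they propose the $(U,C)$ inequalities, without a completeness result. We know of no later convex hull description for LCIM. This paper extends their description in both the adoption level and the network.

\subsection{Notation and problem definition}
We write $a^+=\max\{a,0\}$, $[p:q]=\{p,p+1,\dots,q\}$ and $w(S)=\sum_{j\in S}w_j$. The network $G=(V,E)$ is connected, has $n\ge2$ nodes, and contains the arc $(j,i)$ whenever it contains $(i,j)$. The words edge, path, tree and cycle refer to the underlying simple undirected graph. Node $i$ has neighbor set $N(i)$ and threshold $h_i$, and arc $(j,i)$ has influence weight $d_{ji}$. These numbers are integers with $1\le d_{ji}\le h_i$.

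The variable $x_i$ is the incentive paid to $i$, the variable $y_{ji}$ indicates that $j$ influences $i$, and $z_i$ indicates that $i$ is active. For $b\in[0:n]$, let $\Q_b$ be the set of $(x,y,z)\in\mathbb R_+^V\times\{0,1\}^E\times\{0,1\}^V$ such that
\begin{subequations}
\begin{align}
&x_i+\sum_{j\in N(i)}d_{ji}y_{ji}\ge h_iz_i &&\forall i\in V,\label{m1}\\
&y_{ij}+y_{ji}\le z_i &&\forall (i,j)\in E,\label{m2}\\
&z(V)\ge b,\label{m3}\\
&\text{the arcs with $y_{ij}=1$ contain no directed cycle.}\label{m4}
\end{align}
\end{subequations}
LCIM minimizes $x(V)$ over $\Q_b$. This is the model of \cite{CPB}, where \eqref{m4} is written with cycle elimination constraints.

\emph{Equal influence} means that $d_{ji}=d_i$ for all $j\in N(i)$. In this case we put
\[
\sigma_i=\lceil h_i/d_i\rceil,\qquad g_i=h_i-(\sigma_i-1)d_i\in[1:d_i],\qquad t_i=\sum_{j\in N(i)}y_{ji}.
\]
The result of \cite{CPB} concerns the face $y_{ij}+y_{ji}=1$ of $\conv(\Q_n)$ on a tree. It says that this face is its linear relaxation together with the inequalities $x_i+g_it_i\ge g_i\sigma_i$.

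\subsection{Main contributions}
Let $k=\min\{b,n-b\}$. For equal influence on a tree, we answer the question of \cite{CPB} as follows.
\begin{itemize}
\item[(i)] If $k\le1$, then $O(n)$ explicit inequalities in $(x,y,z)$ describe $\conv(\Q_b)$ (Proposition \ref{p:compact}). This contains the result of \cite{CPB}.
\item[(ii)] For every $b$, the hull is the projection of an explicit linear program of size $O(n(k+1)\max_i\min\{\sigma_i,|N(i)|\})$ (Proposition \ref{p:ext}).
\item[(iii)] The range in (i) is best possible. Whenever $k\ge2$, a path needs $2^{\Omega(n)}$ inequalities in $(x,y,z)$ (Proposition \ref{p:many}). Moreover, the vertices of every rational polytope of encoding length $L$ can be read off from the facets, once $k$ exceeds a constant times $L^2$ (Proposition \ref{p:univ}).
\end{itemize}
Thus our description for $k\ge2$ uses additional variables, and by (iii) every description of polynomial size must do so.

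For 100\% adoption we give the convex hull in the original variables on every network with pairwise node-disjoint cycles. We also show that the same inequalities fail on every other network (Proposition \ref{p:cycles}). Finally, we prove that the $(U,C)$ inequalities complete the description on a simple cycle with unequal influence (Proposition \ref{p:uc}).

\subsection{Outline}
Section \ref{s:tools} develops the rounding tools. Section \ref{s:tree} treats arbitrary adoption on a tree, and Section \ref{s:cyc} treats networks with cycles. Section \ref{s:end} lists the remaining questions.

\section{Rounding based on the single node structure}\label{s:tools}
A \emph{pattern} is a binary vector $(y,z)$ satisfying \eqref{m2}--\eqref{m4}. Its \emph{cost} at node $i$ is $(h_iz_i-\sum_jd_{ji}y_{ji})^+$. A point $(x,y,z)$ lies in $\conv(\Q_b)$ if and only if some random pattern $(Y,Z)$ has mean $(y,z)$ and expected cost at most $x_i$ at every node $i$. We build such random patterns locally and join the pieces by the following classical fact \cite{Vor}.

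\begin{lemma}\label{l:glue}
Let each vertex of a finite tree carry a finite set of finite-valued variables, called a bag, together with a distribution on them. Suppose that each variable lies in one bag or in two adjacent bags, and that adjacent bags induce the same distribution on their common variables. Then some joint distribution induces all the given ones.
\end{lemma}
\begin{proof}
Root the tree and sample the root bag. Sample every other bag from its own distribution, conditioned on the values that it shares with its parent. By induction, each bag has the prescribed distribution.
\end{proof}

Under equal influence, define for real $t\ge0$
\begin{equation}\label{f}
f_i(t)=\max\{0,\ g_i(\sigma_i-t),\ h_i-d_it\}=(d_i-g_i)(\sigma_i-1-t)^++g_i(\sigma_i-t)^+ .
\end{equation}
For integer $t$ this equals $(h_i-d_it)^+$, the cost of an active node with $t$ incoming arcs. Call an integer random variable $S$ \emph{balanced} if any two of its values differ by at most one. Since $f_i$ is affine between consecutive integers, a balanced $S$ satisfies $\Ex f_i(S)=f_i(\Ex S)$.

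\begin{lemma}\label{l:bal}
Let $N$ be a finite set and let $\eta,r\in[0,1]^N$ with $r(N)\le1$. There are random binary vectors $Y,R$ with means $\eta,r$ such that $Y(N)$ is balanced, $R(N)\le1$, and $\Ex[Y_jR_j]=(\eta_j+r_j-1)^+$ for all $j\in N$.
\end{lemma}
\begin{proof}
Put $q_j=(\eta_j+r_j-1)^+$. The point $(\eta,r-q)$ satisfies the system
\[
Y,R'\ge0,\qquad Y_j+R'_j\le1\quad(j\in N),\qquad R'(N)\le1,\qquad \lfloor\eta(N)\rfloor\le Y(N)\le\lceil\eta(N)\rceil .
\]
Its matrix is the incidence matrix of a bipartite graph and is therefore totally unimodular. Hence $(\eta,r-q)$ is the mean of a random binary solution $(Y,R')$. The event $R'=0$ has probability $1-r(N)+q(N)\ge q(N)$, so we may choose disjoint subevents of it with probabilities $q_j$. Obtain $R$ from $R'$ by setting $R_j=1$ on the $j$th subevent. If $q_j>0$, then $Y_j+R'_j=1$ almost surely, so $Y_j=1$ on that subevent. Since $Y_jR'_j=0$, we get $\Ex[Y_jR_j]=q_j$.
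\end{proof}

\section{LCIM under arbitrary adoption on a tree}\label{s:tree}
In this section $G$ is a tree, so \eqref{m4} follows from \eqref{m2}.

\subsection{Convex hull in the original space of variables}
Under equal influence, let $\mathcal R$ be the set of real vectors $(x,y,z)$ with $x\ge0$, $y\ge0$, $0\le z\le1$ that satisfy \eqref{m1}, \eqref{m2} and
\begin{equation}\label{node}
x_i+g_it_i\ge g_i\sigma_iz_i\qquad\forall i\in V.
\end{equation}

\begin{proposition}\label{p:compact}
For equal influence on a tree,
\begin{align*}
\conv(\Q_0)&=\mathcal R,\\
\conv(\Q_1)&=\{(x,y,z)\in\mathcal R: z(V)-y(E)\ge1\},\\
\conv(\Q_{n-1})&=\{(x,y,z)\in\mathcal R: z(V)\ge n-1,\ \ y_{ij}+y_{ji}\le z_i+z_j-1\ \ \forall(i,j)\in E\},\\
\conv(\Q_n)&=\{(x,y,z)\in\mathcal R: z(V)=n\}.
\end{align*}
\end{proposition}
\begin{proof}
Inequality \eqref{node} is valid by \eqref{f}. The active nodes and selected arcs of a pattern form a forest with $z(V)-y(E)$ components, and this number is positive when $b\ge1$. When $b=n-1$, every edge has an active end, which gives $y_{ij}+y_{ji}\le z_i+z_j-1$. It remains to represent each point of a right-hand side by a random pattern.

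\medskip\noindent\textsc{Case 1: $b=0$ or $b=n$.}
The bag of node $i$ consists of $Z_i$ and $Y_{ij},Y_{ji}$ for $j\in N(i)$. With probability $1-z_i$, all of them are zero. Otherwise $Z_i=1$, and we draw $(Y_{ji})_j$ from Lemma \ref{l:bal} with $\eta_j=y_{ji}/z_i$ and $r=0$. The expected cost is zero if $z_i=0$, and otherwise it is $z_if_i(t_i/z_i)\le x_i$. The event $\{Z_i=1,Y_{ji}=0\}$ has probability $z_i-y_{ji}\ge y_{ij}$. Let $Y_{ij}$ be the indicator of a subevent of probability $y_{ij}$.

The distribution of $(Y_{ij},Y_{ji})$ is determined by its mean and by $Y_{ij}Y_{ji}=0$. It is therefore the same in the bags of $i$ and $j$, and Lemma \ref{l:glue} gives the required random pattern for $b=0$. The hull for $b=n$ is the face $z(V)=n$ of this hull.

\medskip\noindent\textsc{Case 2: $b=1$.}
By Case 1, the point is represented by a distribution on the patterns for $b=0$. These distributions form a compact set. Choose one that minimizes the probability of the zero pattern, and suppose that this probability is positive. The expected number of components is at least one, so some pattern $\xi$ in the support has at least two components. Write $\xi=\xi'+\xi''$, where $\xi'$ and $\xi''$ are nonzero patterns with disjoint active sets. Move a small mass $\varepsilon$ from each of $0,\xi$ to each of $\xi',\xi''$. This preserves the mean and all expected costs, and contradicts minimality.

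\medskip\noindent\textsc{Case 3: $b=n-1$.}
We assign every edge to one of its ends, in such a way that an active node owns at most one edge and an inactive node owns none. As there are $n-1$ edges, this local rule forces \eqref{m3}.

Since $z(V)\ge n-1$, there is $\mu\in\mathbb R^V$ with $\mu_i\ge1-z_i$ and $\mu(V)=1$. Let $r_{ij}$ be the $\mu$-mass of the component that contains $j$ when the edge $\{i,j\}$ is deleted. Then
\[
r_{ij}+r_{ji}=1,\qquad \sum_{j\in N(i)}r_{ij}=1-\mu_i\le z_i .
\]
Put $q_{ij}=(r_{ij}+y_{ji}-z_i)^+$. For each edge introduce one binary variable $R_{ij}=1-R_{ji}$, which indicates that $i$ owns it, and add this variable to the bags of both ends.

In the bag of $i$, with probability $1-z_i$ we set $Z_i$ and all $R_{ij},Y_{ij},Y_{ji}$ to zero. Otherwise $Z_i=1$, and we draw $(Y_{ji},R_{ij})_j$ from Lemma \ref{l:bal} with means $y_{ji}/z_i$ and $r_{ij}/z_i$. The local rule holds, the expected cost is at most $x_i$ as in Case 1, and $\Ex[R_{ij}Y_{ji}]=q_{ij}$. To define $Y_{ij}$, consider the events $F_a=\{Z_i=1,\ Y_{ji}=0,\ R_{ij}=a\}$ for $a=0,1$. Their probabilities are
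\[
\Pr(F_1)=r_{ij}-q_{ij}=\min\{r_{ij},\,z_i-y_{ji}\},\qquad \Pr(F_0)=(z_i-y_{ji}-r_{ij})^+ .
\]
The inequality $y_{ij}+y_{ji}\le z_i+z_j-1$ gives
\[
q_{ji}=(1-r_{ij}+y_{ij}-z_j)^+\le\Pr(F_0).
\]
From $y_{ij}\le z_i-y_{ji}$ and $0\le z_j-r_{ji}\le r_{ij}$ we get
\[
0\le y_{ij}-q_{ji}=\min\{y_{ij},\,z_j-r_{ji}\}\le\Pr(F_1).
\]
Set $Y_{ij}=1$ on a subevent of $F_0$ of probability $q_{ji}$ and on a subevent of $F_1$ of probability $y_{ij}-q_{ji}$, and set $Y_{ij}=0$ elsewhere.

In the bags of both $i$ and $j$, the triple $(R_{ij},Y_{ij},Y_{ji})$ now has mean $(r_{ij},y_{ij},y_{ji})$ and satisfies
\[
Y_{ij}Y_{ji}=0,\qquad \Ex[R_{ij}Y_{ji}]=q_{ij},\qquad \Ex[(1-R_{ij})Y_{ij}]=q_{ji}.
\]
These conditions determine the probabilities of its six possible values. Hence Lemma \ref{l:glue} applies, and every outcome has at least $n-1$ active nodes.
\end{proof}

\begin{exa}
Let all weights and thresholds be $1$, so that the optimal cost is $1$ for every $b\ge1$. Take the solution that pays one node and activates the whole tree, and multiply it by $b/n$. The result lies in $\mathcal R$, satisfies \eqref{m3}, and costs $b/n$. So for $0<b<n$ it is not enough to add the cardinality constraint to $\mathcal R$.
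\end{exa}

\subsection{Extended formulation and separation for every adoption level}
Next we turn a dynamic program into a linear program. The method is standard and is due to Martin, Rardin and Campbell \cite{MRC}. It also covers unequal weights. Let $\hat s$ be the maximum over $i$ of the number of distinct values $\min\{h_i,\sum_{j\in M}d_{ji}\}$ with $M\subseteq N(i)$. Always $\hat s\le1+\max_ih_i$, and under equal influence $\hat s=1+\max_i\min\{\sigma_i,|N(i)|\}\le n$.

Put $K=k+1$. If $b\le n/2$, we count active nodes and accept counts $c\ge k$. Otherwise we count inactive nodes and accept counts $c\le k$. In both cases \eqref{m3} holds exactly when the count, truncated at $K$, is accepted. Root the tree and let $p(i)$ be the parent of $i$. Each node $i$ has the following sequence of \emph{steps}, and each step is a set of \emph{transitions}.
\begin{itemize}
\item[(a)] \emph{Opening.} A transition chooses $\zeta\in\{0,1\}$ and outputs $(\zeta,0,c)$. Here $c=1$ if a node with $z_i=\zeta$ is counted, and $c=0$ otherwise.
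\item[(b)] \emph{Attaching a child $j$}, once for each child. A transition takes a possible output $(\zeta,s,c)$ of the previous step of $i$ and a possible output $(\alpha,\beta,c')$ of the closing step of $j$, with $\alpha+\beta\le\zeta$. It outputs $(\zeta,\min\{h_i,s+d_{ji}\alpha\},\min\{K,c+c'\})$.
\item[(c)] \emph{Closing.} A transition takes a possible output $(\zeta,s,c)$ of the previous step of $i$ and chooses binary $\alpha,\beta$ with $\alpha+\beta\le\zeta$. It outputs $(\alpha,\beta,c)$ and has cost $\gamma=(h_i\zeta-s-d_{p(i)i}\beta)^+$. At the root, $\alpha=\beta=0$ and $c$ must be accepted.
\end{itemize}
Introduce a variable $\lambda_\tau\ge0$ for each transition $\tau$, and let $S_i$ be the closing step of $i$. For every step $S$, every step $S'$ that takes input from $S$, every output $\omega$ of $S$, and every node $i$, impose
\begin{equation}\label{ext}
\begin{gathered}
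\sum_{\tau\in S}\lambda_\tau=1,\qquad
\sum_{\tau\in S\text{ with output }\omega}\lambda_\tau=\sum_{\tau\in S'\text{ taking }\omega\text{ from }S}\lambda_\tau,\\
(z_i,y_{ip(i)},y_{p(i)i})=\sum_{\tau\in S_i}\lambda_\tau(\zeta_\tau,\alpha_\tau,\beta_\tau),\qquad x_i\ge\sum_{\tau\in S_i}\lambda_\tau\gamma_\tau .
\end{gathered}
\end{equation}
The terms involving $p(i)$ are omitted at the root.

\begin{proposition}\label{p:ext}
For every tree and every $b$, the projection of \eqref{ext} onto $(x,y,z)$ is $\conv(\Q_b)$. The system has $O(n(k+1)\hat s)$ variables and constraints. Under equal influence, $\conv(\Q_b)$ can be separated in polynomial time.
\end{proposition}
\begin{proof}
Choose one transition in every step so that inputs and outputs agree. Then $s$ is the truncated influence from the children attached so far, and $c$ is the truncated count in the part of the tree processed so far. Constraint \eqref{m2} is checked at the parent in (b) and at the child in (c). Hence such choices correspond exactly to patterns, and $\gamma$ is the cost at $i$. This shows that the projection contains $\Q_b$.

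Conversely, a solution $\lambda$ gives a distribution on each step. The steps form a tree, and by \eqref{ext} adjacent steps agree on the distribution of the state passed between them. Lemma \ref{l:glue} yields a random pattern with mean $(y,z)$ and expected costs at most $x$.

The opening and closing steps have $O(nK\hat s)$ transitions in total. An attaching step that joins parts with $m$ and $m'$ nodes has $O(\hat s\min\{m,K\}\min\{m',K\})$ transitions. With $\Phi(m)=\sum_{l=0}^{m-1}\min\{l,K\}$ we have
\[
\Phi(m+m')-\Phi(m)-\Phi(m')=\sum_{l=0}^{\min\{m',K\}-1}\min\{m,K-l\}\ge\tfrac12\min\{m,K\}\min\{m',K\},
\]
because $\min\{m,K-l\}\ge(1-l/K)\min\{m,K\}$. Over all attaching steps the left sides telescope to $\Phi(n)\le nK$. This proves the size bound. Finally, if \eqref{ext} is infeasible for a given $(x,y,z)$, then a Farkas certificate gives a violated valid inequality, and linear programming finds one.
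\end{proof}

\subsection{Number of facets at the remaining adoption levels}
We now show that Proposition \ref{p:compact} cannot be extended to any further value of $b$. The proof adapts the hiding set argument of Kaibel and Weltge \cite{KW}.

\begin{proposition}\label{p:many}
Let $G$ be a path with $n\ge30$ nodes and any weights and thresholds. Let $2\le b\le n-2$ and $s=\lfloor n/10\rfloor$. Every system of linear inequalities in $(x,y,z)$ that describes $\conv(\Q_b)$ has at least $\binom{2s}{s}$ members.
\end{proposition}
\begin{proof}
For each $U\subseteq[1:2s]$ with $|U|=s$ we construct a point $\xi^U\notin\conv(\Q_b)$, so that the midpoint of $\xi^U$ and $\xi^{U'}$ lies in $\conv(\Q_b)$ whenever $U\ne U'$. No valid inequality can then cut off two of these points, which proves the bound.

Put $\varepsilon=1/(3s+1)$. All points have $x=h$, and all unspecified $y$-coordinates are zero. A point with $x=h$ is in the hull exactly when $(y,z)$ is an average of patterns. It stays in the hull when coordinates of $y$ are decreased towards zero.

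\medskip\noindent\textsc{Case 1: $b\ge4s$.}
Choose a node $o$ and $2s$ disjoint edges $\{i_r,j_r\}$ that avoid it. Fix $z=1$ on $b-4s+1$ of the other nodes and $z=0$ on the remaining $n-b-2$. On this face, at most two of the $4s+1$ chosen nodes are inactive. Therefore
\[
\sum_{r\in U}(y_{i_rj_r}-z_{i_r}-z_{j_r}+1)\le z_o
\]
is valid on it, since a summand is $1$ if both ends are inactive and is at most $0$ otherwise. Define $\xi^U$ by these fixed values, $z_o=(s-1)\varepsilon$ and $z_{i_r}=z_{j_r}=1-\varepsilon$, with $y_{i_rj_r}=1-\varepsilon$ for $r\in U$ and $y_{i_rj_r}=1-3\varepsilon$ for $r\notin U$. The left side equals $s\varepsilon$, so $\xi^U$ is not in the hull.

For $U\ne U'$, choose $I$ with $U\cap U'\subseteq I\subseteq[1:2s]$ and $|I|=s-1$. Form $3s+1$ patterns, in which the inactive chosen nodes are $\{i_r,j_r\}$ for $r\in I$, and $\{o,i_r\}$ or $\{o,j_r\}$ for $r\notin I$. Each pattern selects all arcs $(i_r,j_r)$ with two active ends. Their average has the required $z$, and it has $y_{i_rj_r}=1-\varepsilon$ on $I$ and $1-2\varepsilon$ off $I$. These values are at least those of the midpoint.

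\medskip\noindent\textsc{Case 2: $b<4s$.}
Now $n-b>6s$. Choose $2s$ disjoint three-node subpaths $i_r,o_r,j_r$. Fix $z=1$ on $b-2$ of the other nodes and $z=0$ on the rest. On this face, at least two chosen nodes are active. Therefore
\[
\sum_{r=1}^{2s}(z_{i_r}+z_{o_r}+z_{j_r})-\sum_{r\in U}(y_{o_ri_r}+y_{o_rj_r}-z_{o_r})\ge2
\]
is valid on it, since a subpath with $a$ active nodes contributes at least $\min\{a,2\}$. Define $\xi^U$ by the fixed values and $z_{o_r}=2\varepsilon$, with $z_{i_r},z_{j_r},y_{o_ri_r},y_{o_rj_r}$ all equal to $2\varepsilon$ for $r\in U$ and to $0$ for $r\notin U$. The left side equals $6s\varepsilon<2$.

For $U\ne U'$, choose $I\subseteq U\cup U'$ with $|I|=s+1$. We form $3s+1$ patterns such that each center $o_r$ is active in exactly two. Each $r\in I$ receives two patterns of its own. The other $s-1\ge2$ centers are assigned cyclically to the other $s-1$ patterns, two centers to each pattern. In the two patterns containing $o_r$, let it activate both $i_r$ and $j_r$ if $r\in U\cap U'$. If $r$ lies in exactly one of $U,U'$, let it activate $i_r$ in one pattern and $j_r$ in the other. Otherwise it activates neither. Every pattern has at least two active chosen nodes, and their average is the midpoint.
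\end{proof}

\subsection{Universality of the facets}
An exponential family of facets may still have a simple form. The next result shows that, for large $k$, listing the facets includes listing the vertices of an arbitrary polytope. We call an affine function $\ell$ \emph{valid} or \emph{facet-defining} if the inequality $\ell\ge0$ has that property for $\conv(\Q_b)$.

\begin{proposition}\label{p:univ}
There is an absolute constant $c$ with the following property. Let $P=\{u\in\mathbb R^m_+:Mu=w\}$ be a nonempty polytope, where $M,w$ are integral and have total binary length $L$. Let $G$ be a path with any weights and thresholds, and let $\min\{b,n-b\}\ge cL^2$. Then there are points $\xi_0,\dots,\xi_m\in\Q_b$ and a nonempty set $\mathcal F\subseteq\Q_b$, all with $x=h$, such that
\[
P=\{(\ell(\xi_1),\dots,\ell(\xi_m)):\ \ell\text{ is valid},\ \ell=0\text{ on }\mathcal F,\ \ell(\xi_0)=1\}.
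\]
Every vertex of $P$ is obtained from a facet-defining $\ell$.
\end{proposition}
\begin{proof}
Let $\mathcal K=\{(u_0,u)\ge0:Mu=wu_0\}$, which is the cone generated by $\{1\}\times P$. We show that the vectors $(\ell(\xi_0),\dots,\ell(\xi_m))$, over all valid $\ell$ that vanish on $\mathcal F$, form exactly $\mathcal K$.

\medskip\noindent\textsc{Step 1: three-term equations.}
The cone $\mathcal K$ is the projection onto the first $m+1$ coordinates of a cone
\[
\mathcal K'=\{s\in\mathbb R_+^\nu:\ s_{p_e}+s_{q_e}=s_{r_e}\ \ \forall e\in[1:\mu]\},
\]
where $r_e\notin\{p_e,q_e\}$ and $\nu,\mu=O(L)$. This is the usual binary expansion, as in the universality theorem of De Loera and Onn \cite{DO}. Write each equation with nonnegative coefficients on both sides, and add $u_0$ to both so that neither is empty. Compute each side by doublings and additions into new variables. If the results are $s'$ and $s''$, impose $s'+s'=s'''$ and $s''+s''=s'''$ with a new variable $s'''$.

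\medskip\noindent\textsc{Step 2: encoding by sums of integers.}
Put $D=12\nu\mu$, $a_0=D$, and $a_p=D+\nu+p$ for $p\in[1:\nu]$. For $e\in[1:\mu]$ put
\[
\beta_e=D+10\nu e,\qquad \beta'_e=\beta_e-\nu-q_e,\qquad \beta''_e=\beta_e+p_e-r_e .
\]
Let $A_1=\{a_0,\dots,a_\nu\}$, and let $B_1$ consist of the $3\mu$ distinct numbers $\beta_e,\beta'_e,\beta''_e$. Both sets lie in $[D:2D-1]$. Define
\begin{align*}
A&=\{0\}\cup A_1\cup A_2, & A_2&=[5D:7D-2],\\
B&=\{0\}\cup B_1\cup B_2, & B_2&=\{-5D,\,-5D+1\},\\
\Gamma&=[0:2D-1]\cup\Gamma_1, & \Gamma_1&=\{a_0+\beta_e,\ a_{p_e}+\beta_e: e\in[1:\mu]\},
\end{align*}
and $\mathcal T=\{(\alpha,\beta)\in A\times B:\alpha+\beta\in\Gamma\}$. We claim that $\mathcal T$ consists of $(0,0)$, the sets $A_1\times\{0\}$, $\{0\}\times B_1$ and $A_2\times B_2$, and for each $e$ the four pairs in the identities
\begin{equation}\label{four}
a_0+\beta_e=a_{q_e}+\beta'_e,\qquad a_{p_e}+\beta_e=a_{r_e}+\beta''_e .
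\end{equation}
All these pairs belong to $\mathcal T$. A pair with exactly one entry in $A_2\cup B_2$ has a sum that is negative or at least $5D$, so it does not belong to $\mathcal T$. It remains to examine $A_1\times B_1$, where every sum is at least $2D$. Let $\beta\in\{\beta_e,\beta'_e,\beta''_e\}$. Then $\alpha+\beta-D-\beta_e\in[-2\nu:3\nu]$. Since the numbers $\beta_e$ are spaced $10\nu$ apart, the sum lies in $\Gamma_1$ only if this offset is $0$ or $\nu+p_e$. Besides \eqref{four}, that would require $\alpha-D=r_e-p_e$ or $\alpha-D=2\nu+p_e+q_e$. Neither number lies in $\{0\}\cup[\nu+1:2\nu]$, and the claim follows.

Call $\ell:\mathcal T\to\mathbb R$ \emph{additive} if $\ell(\alpha,\beta)=\phi(\alpha)+\psi(\beta)-\chi(\alpha+\beta)$ for some real functions $\phi,\psi,\chi$ on $A,B,\Gamma$. Let $\mathcal T_0$ be $\mathcal T$ without the pairs $(a_p,0)$, $p\ge1$, and $(0,\beta_e)$, $e\in[1:\mu]$. We show that
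\begin{equation}\label{cone}
\mathcal K'=\{(\ell(a_1,0),\dots,\ell(a_\nu,0)):\ \ell\text{ is additive},\ \ell\ge0\text{ on }\mathcal T,\ \ell=0\text{ on }\mathcal T_0\}.
\end{equation}
Let $\ell$ be as on the right. It vanishes on $A_2\times B_2$, so $\chi(\gamma+1)-\chi(\gamma)$ is constant for $\gamma\in[0:2D-2]$. By subtracting affine functions of a common slope from $\phi,\psi,\chi$, without changing $\ell$, we may assume that $\chi=0$ on $[0:2D-1]$ and $\psi(0)=0$. The pair $(0,0)$ gives $\phi(0)=0$. The other pairs of $\mathcal T_0$ with a zero entry give $\phi(a_0)=\psi(\beta'_e)=\psi(\beta''_e)=0$. Put $s_p=\ell(a_p,0)=\phi(a_p)\ge0$. The first identity in \eqref{four} now gives $\psi(\beta_e)=s_{q_e}$, and the second gives $s_{p_e}+s_{q_e}=s_{r_e}$. Thus $s\in\mathcal K'$.

Conversely, given $s\in\mathcal K'$, put $\phi(a_p)=s_p$ for $p\ge1$, $\psi(\beta_e)=\chi(a_0+\beta_e)=s_{q_e}$ and $\chi(a_{p_e}+\beta_e)=s_{r_e}$. Let all other values be zero. Then $\ell(a_p,0)=s_p$, $\ell(0,\beta_e)=s_{q_e}$, and $\ell=0$ on $\mathcal T_0$. This proves \eqref{cone}.

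\medskip\noindent\textsc{Step 3: embedding in the path.}
Put $W=7D$, and take $c$ so large that $cL^2\ge3W$. Choose three disjoint subpaths with $2W$ nodes each. Call $b-3W$ of the other nodes \emph{on} and the remaining $n-b-3W$ nodes \emph{off}. The \emph{allowed lengths} for the three subpaths are the sets $W+A$, $W+B$ and $W-\Gamma$, all contained in $[1:2W-1]$.

For $(\alpha,\beta)\in\mathcal T$, define $\xi(\alpha,\beta)\in\Q_b$ as follows. It has $x=h$. It activates the on nodes and initial segments of the three subpaths with $W+\alpha$, $W+\beta$ and $W-\alpha-\beta$ nodes. It selects exactly the forward arcs inside these segments. The restriction of any affine function to these points is additive. We show that every nonnegative additive function is the restriction of a valid one.

Write a subpath as $v_1,\dots,v_{2W}$. On the points $\xi(\alpha,\beta)$, the difference $z_{v_l}-z_{v_{l+1}}$ indicates that its segment has length $l$. Hence every additive function is the restriction of a linear function $\ell_0(z)$. Let $\Delta(y,z)$ be the sum of the slacks of the following valid inequalities:
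\begin{itemize}
\item $z(V)\ge b$, $z_i\le1$ for the on nodes, and $z_i\ge0$ for the off nodes;
\item $y_{ij}\ge0$ for every arc that is not a forward arc of a subpath;
\item for each subpath, $z_{v_1}\le1$, $z_{v_{2W}}\ge0$, $y_{v_lv_{l+1}}\le z_{v_{l+1}}$ for all $l<2W$, and $y_{v_lv_{l+1}}\le z_{v_l}$ for all $l<2W$ that are not allowed lengths.
\end{itemize}
If a pattern has $\Delta=0$, then $z_{v_{l+1}}\le z_{v_l}$, with equality unless $l$ is allowed. So the active nodes form three initial segments of allowed lengths, and these lengths sum to $3W$. It follows that $\Delta=0$ exactly on the patterns of the points $\xi(\alpha,\beta)$, and $\Delta\ge1$ on all others. For large $\Lambda$, the function $\ell_0+\Lambda\Delta$ is therefore valid and has the required restriction.

Take $\mathcal F=\xi(\mathcal T_0)$ and $\xi_p=\xi(a_{p+1},0)$ for $p\in[0:m]$. By \eqref{cone} and Step 1, we obtain the cone $\mathcal K$, which proves the formula for $P$.

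Finally, let $\ell$ give a vertex $u$ of $P$. The polyhedron $\conv(\Q_b)$ is full-dimensional: from $(h,0,\mathbf 1)$ we may raise one $x_i$, select one arc, or deactivate one node. So $\ell$ is a nonnegative constant plus a positive combination of facet-defining functions. As $\ell$ vanishes on $\mathcal F\ne\varnothing$, the constant is zero and all these functions vanish on $\mathcal F$. Each of them thus gives a vector in $\mathcal K$. Since $(1,u)$ spans an extreme ray of $\mathcal K$, one of these vectors is a positive multiple of $(1,u)$.
\end{proof}

\begin{exa}
Take $P=\{2^q\}$, so that $L=O(q)$. Some facet-defining $\ell$ satisfies $\ell(\xi_1)=2^q\ell(\xi_0)>0$ and vanishes at a point $\xi\in\mathcal F$. Scale it to have integer coefficients. Then $\ell(\xi_0)\ge1$, and so $\ell(\xi_1)-\ell(\xi)\ge2^q$. These two points differ in fewer than $3n$ coordinates, all binary. Hence some coefficient has absolute value at least $2^q/(3n)$. For a fixed adoption rate $0<a<1$ and $b=\lceil an\rceil$, a path with unit weights and thresholds therefore has facets whose integer coefficients must be as large as $2^{\Omega(\sqrt n)}$.
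\end{exa}

\section{LCIM with cycles under 100\% adoption}\label{s:cyc}
In this section $b=n$, so $z=\mathbf 1$ and we omit $z$. We assume equal influence until Section \ref{s:uneq}. The inequalities of Proposition \ref{p:compact} become
\begin{equation}\label{loc}
x_i\ge f_i(t_i)\quad\forall i\in V,\qquad y\ge0,\qquad y_{ij}+y_{ji}\le1\quad\forall(i,j)\in E .
\end{equation}

\subsection{Cycle entry inequalities}
Fix a cycle $C$ and a direction on it. For $i\in V(C)$, let $i^-$ and $i^+$ be its predecessor and successor, and put
\[
u_i=y_{i^-i},\qquad v_i=y_{i^+i},\qquad O_i=N(i)\setminus\{i^-,i^+\}.
\]
Call $i$ an \emph{entry} of $C$ in a pattern if $u_i=v_i=0$. By \eqref{m4}, every cycle has an entry. This observation is the basis of the generalized propagation constraints of \cite{FKLMR}, the influence cover cuts of \cite{FPV} and the $(U,C)$ inequalities of \cite{CPB}. To get a complete description, we need the exact bound on the probability that $i$ is an entry in terms of $(x,y)$.

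Let $\mathcal L_i$ consist of the affine functions
\begin{subequations}
\begin{align}
&1-u_i\quad\text{and}\quad1-v_i,\label{La}\\
&\frac{x_i}{g_i}+\sum_{j\in O_i\setminus K}y_{ji} &&K\subseteq O_i,\ |K|\le\sigma_i-1,\label{Lb}\\
&\frac{x_i+g_i(t_i-\sigma_i)}{d_i-g_i}+\sum_{j\in O_i\setminus K}y_{ji} &&K\subseteq O_i,\ |K|\le\sigma_i-2,\label{Lc}
\end{align}
\end{subequations}
where \eqref{Lc} is present only if $g_i<d_i$. The \emph{cycle entry inequalities} of $C$ are
\begin{equation}\label{entry}
\sum_{i\in V(C)}\ell_i(x,y)\ge1\qquad\text{for all choices of }\ell_i\in\mathcal L_i .
\end{equation}
With $\pi_i=\min_{\ell\in\mathcal L_i}\ell(x,y)$, they say that $\sum_{i\in V(C)}\pi_i\ge1$.

\begin{proposition}\label{p:valid}
Every point of \eqref{loc} satisfies $\pi_i\ge(1-u_i-v_i)^+$. Consequently, inequalities \eqref{entry} are valid for $\Q_n$ on every network.
\end{proposition}
\begin{proof}
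The bound is clear for \eqref{La}. By $x_i\ge f_i(t_i)$ and \eqref{f}, a function \eqref{Lb} or \eqref{Lc} is at least $(\kappa-t_i)^++\sum_{j\in O_i\setminus K}y_{ji}$, with $\kappa=\sigma_i$ or $\kappa=\sigma_i-1$, respectively. This quantity is nonnegative and at least $\kappa-|K|-u_i-v_i\ge1-u_i-v_i$. At a point of $\Q_n$, all $\pi_i$ are thus nonnegative, and $\pi_i\ge1$ at an entry.
\end{proof}

\begin{exa}
Take a triangle whose nodes $i=1,2,3$ have $d_i=2$, $h_i=3$ and one pendant neighbor $i'$ each. Pay the pendant nodes in full and let $x_i=1$ on the triangle. Put $y=1/2$ on the six arcs of the triangle and $y=0$ elsewhere. This point satisfies \eqref{loc} and the cycle elimination constraints. Choosing \eqref{Lc} at all three nodes gives $\sum_{i=1}^3(x_i+t_i+y_{i'i})\ge7$, and the left side equals $6$ at this point.
\end{exa}

\subsection{Convex hull for node-disjoint cycles}
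We need one rounding lemma for a node and one for a cycle.

\begin{lemma}\label{l:node}
Let $(x,y)$ satisfy \eqref{loc}, let $i\in V(C)$, and let $(1-u_i-v_i)^+\le p\le\pi_i$. There is a random binary vector $(Y_{ji})_{j\in N(i)}$ with means $y_{ji}$ and expected cost at most $x_i$, such that $\Pr(Y_{i^-i}=Y_{i^+i}=0)=p$.
\end{lemma}
\begin{proof}
We drop the index $i$. Give the values $00,10,01,11$ of the two incoming cycle arcs the probabilities $p$, $1-v-p$, $1-u-p$ and $p+u+v-1$, which are nonnegative. Let $T$ be the number of these arcs that are selected. Let $J\subseteq O$ be the set of other neighbors whose arcs are selected, and put $S=T+|J|$. Among all distributions with these four probabilities and the prescribed means, choose one that minimizes $\Ex S^2$. Every minimizer has the following property.
\begin{quote}
$(*)$ If two outcomes in the support have $S\ge S'+2$, then $T=2$, $T'=0$ and $J=J'$.
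\end{quote}
Indeed, if $j\in J\setminus J'$, then moving $j$ from $J$ to $J'$ on a small equal mass of the two outcomes decreases $\Ex S^2$. So $J\subseteq J'$, and $(*)$ follows from $T-T'\le2$.

If $S$ is balanced, the expected cost is $f(t)\le x$. Otherwise, by $(*)$, the support contains outcomes $(T,J)=(0,K)$ and $(2,K)$ for some set $K$. Put $m=|K|$. Again by $(*)$, we always have $S\in[m:m+2]$, and these are the only outcomes with $S=m$ and $S=m+2$.

Consider an outcome with $S=m+1$. Its set $J$ contains $K$ or is contained in $K$. If not, exchange an element of $J\setminus K$ and an element of $K\setminus J$ between small equal masses of this outcome and of $(0,K)$. This gives another minimizer, whose support contains $(2,K)$ and $(0,K')$ with $K'\ne K$ and $|K'|=m$, contrary to $(*)$. Hence $|J\setminus K|$ is $1$ if $T=0$ and is $0$ if $T\ge1$. Together with the two extreme outcomes, this shows that $\mathbf 1[S=m]=\mathbf 1[T=0]-|J\setminus K|$ on the whole support. Thus
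\[
\rho:=\Pr(S=m)=p-\sum_{j\in O\setminus K}y_j .
\]

If $f$ is affine on $[m,m+2]$, the expected cost is again $f(t)\le x$. By \eqref{f}, two cases remain. If $m+1=\sigma$, the expected cost is $g\rho$, which is at most $x$ by $p\le\pi$ and \eqref{Lb}. If $m+1=\sigma-1$ and $g<d$, it is $(d-g)\rho+g(\sigma-t)$, which is at most $x$ by \eqref{Lc}.
\end{proof}

The second lemma uses one uniform point on a circle, in the manner of systematic sampling \cite{Mad}. It does not involve the weights.

\begin{lemma}\label{l:circle}
Let $y\ge0$ satisfy $y_{ij}+y_{ji}\le1$ on the edges of $C$. Let $\pi_i$, $i\in V(C)$, be any numbers such that
\[
(1-u_i-v_i)^+\le\pi_i\le\min\{1-u_i,1-v_i\},\qquad\sum_{i\in V(C)}\pi_i\ge1 .
\]
There is a random selection of arcs on the edges of $C$, with means $y$, that contains no opposite arcs and no directed cycle, and in which each $i$ is an entry with probability at most $\pi_i$.
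\end{lemma}
\begin{proof}
Number the nodes $1,\dots,m$ cyclically. Choose $0\le p_i\le\pi_i$ with $\sum_ip_i=1$. Regard $P_i=p_1+\dots+p_i$ as points of the circle $\mathbb R/\mathbb Z$, so that $P_0=P_m$. For a uniform point $\Theta$ of this circle, select
\[
(i,i+1)\ \text{ if }\ \Theta\in[P_i-y_{i,i+1},P_i),\qquad (i+1,i)\ \text{ if }\ \Theta\in[P_i,P_i+y_{i+1,i}).
\]
The means are correct, and the two intervals of an edge are disjoint.

The arcs into $i$ correspond to $[P_{i-1}-u_i,P_{i-1})$ and $[P_i,P_i+v_i)$. Since $u_i,v_i\le1-p_i$, these are a final and an initial segment of the complement of $[P_{i-1},P_i)$. Hence $i$ is an entry with probability
\[
p_i+(1-p_i-u_i-v_i)^+=\max\{p_i,1-u_i-v_i\}\le\pi_i .
\]
It is an entry whenever $\Theta\in[P_{i-1},P_i)$, and these intervals cover the circle. So every outcome has an entry, and thus no directed cycle.
\end{proof}

\begin{proposition}\label{p:cycles}
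The following statements about a connected network are equivalent.
\begin{itemize}
\item[(i)] Its cycles are pairwise node-disjoint.
\item[(ii)] For all equal influence data, $\conv(\Q_n)$ is described by \eqref{loc} and the inequalities \eqref{entry} of all cycles.
\item[(iii)] This description holds when all weights and thresholds are $1$.
\end{itemize}
Under (i), the description can be separated with $O(n)$ arithmetic operations.
\end{proposition}
\begin{proof}
Assume (i), and let $(x,y)$ satisfy \eqref{loc} and \eqref{entry}. The blocks of $G$ are its bridges and its cycles, and the incidence graph between nodes and blocks is a tree. The bag of a block holds its arc variables, and the bag of a node holds its incoming arc variables.

On a bridge, select the two arcs on disjoint events with the required probabilities. On a cycle use Lemma \ref{l:circle}, whose hypotheses hold by Proposition \ref{p:valid} and \eqref{La}. At a node on no cycle use Lemma \ref{l:bal} with $r=0$. Any other node $i$ lies on exactly one cycle. In the bag of that cycle it is an entry with some probability $p\le\pi_i$, and $p\ge(1-u_i-v_i)^+$ by the union bound. At this node use Lemma \ref{l:node} with the same $p$.

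A node and a bridge share one binary variable with a prescribed mean. A node and a cycle share two, whose distribution is determined by $u_i$, $v_i$ and $p$. Lemma \ref{l:glue} therefore gives a random pattern that represents $(x,y)$. Together with Proposition \ref{p:valid}, this proves (ii). Clearly (ii) implies (iii).

Now suppose that two distinct cycles meet, and let all data be $1$. We choose a subgraph $H$ and a point with $y=0$ outside $H$, with $x_i=1$ for $i\notin V(H)$, and with $x(V(H))<1$. Such a point is not in the hull, because every pattern supported on $H$ has a node of $H$ without incoming arcs. By Proposition \ref{p:valid}, a point of \eqref{loc} satisfies \eqref{entry} for $C$ whenever the total $y$-value on the edges of $C$ is at most $|V(C)|-1$. In particular, only cycles contained in $H$ have to be checked.

\medskip\noindent\textsc{Case 1: the two cycles share at least two nodes.}
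Then $G$ has a subgraph $H$ formed by three internally disjoint paths with common ends. Choose edges $e_1,e_2,e_3$, one on each path. The graph $H-e_1$ is connected and has one cycle, so it has an orientation with all indegrees equal to one. Orient the tree $H-e_2-e_3$ away from a node $o$. Let $y$ be the average of these two orientations, and put $x_o=1/2$ and $x_i=0$ elsewhere on $H$. Then \eqref{loc} holds. Every cycle of $H$ contains two of $e_1,e_2,e_3$, each with total value $1/2$, so \eqref{entry} holds as well.

\medskip\noindent\textsc{Case 2: they share exactly one node $o$.}
Let $H$ be their union. On each of the two cycles, written $o,w_1,\dots,w_m$, put
\[
y_{ow_1}=\tfrac34,\qquad y_{w_1o}=y_{w_mo}=\tfrac14,\qquad y_{w_lw_{l+1}}=1\ \ (l<m),\qquad x_{w_1}=\tfrac14 .
\]
Put $x_o=1/4$, and let all other variables on $H$ be zero. Then \eqref{loc} holds and $x(V(H))=3/4$. For each of the two cycles we have $\pi_{w_1}=1/4$ and $\pi_o=\min\{3/4,\ 1/4+1/2\}=3/4$, so \eqref{entry} holds.

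\medskip
In both cases (iii) fails, which proves the equivalence. For separation, the minima in \eqref{Lb} and \eqref{Lc} are attained by putting the largest values $y_{ji}$ into $K$. Linear time selection therefore computes $\pi_i$ in $O(|N(i)|)$ operations. Under (i) the network has $O(n)$ edges, and each node is treated at most once.
\end{proof}

\subsection{Unequal influence on a simple cycle}\label{s:uneq}
Let $G$ be a cycle with arbitrary weights. As in \cite{CPB}, assume that $\omega_i=d_{i^-i}+d_{i^+i}-h_i>0$ for all $i$. Put
\[
\theta_i=x_i-(d_{i^-i}-\omega_i)(1-u_i)-(d_{i^+i}-\omega_i)(1-v_i).
\]
Then $\theta_i\ge0$ is the continuous packing inequality of \cite{CPB} at node $i$. Up to scaling, the $(U,C)$ inequalities built from it at $z=\mathbf 1$ are
\begin{equation}\label{uc}
\sum_{i\in U}\frac{\theta_i}{\omega_i}+\sum_{i\notin U}(1-u_i)\ge1,\qquad
\sum_{i\in U}\frac{\theta_i}{\omega_i}+\sum_{i\notin U}(1-v_i)\ge1\qquad\forall U\subseteq V .
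\end{equation}

\begin{proposition}\label{p:uc}
On a simple cycle, $\conv(\Q_n)$ is described by \eqref{m1} and \eqref{m2} with $z=\mathbf 1$, together with $y\ge0$, $\theta\ge0$ and \eqref{uc}.
\end{proposition}
\begin{proof}
Checking the four binary values of $(u_i,v_i)$ shows that the cost of a pattern at $i$ is
\[
(d_{i^-i}-\omega_i)(1-u_i)+(d_{i^+i}-\omega_i)(1-v_i)+\omega_i(1-u_i)(1-v_i).
\]
So a random pattern with mean $y$ has expected cost at most $x_i$ if and only if $i$ is an entry with probability at most $\theta_i/\omega_i$. That probability is also at most $1-u_i$ and $1-v_i$. Since every pattern has an entry, the inequalities are valid.

Conversely, take a point that satisfies them, and put $\pi_i=\min\{1-u_i,1-v_i,\theta_i/\omega_i\}$. Constraint \eqref{m1} is equivalent to $\theta_i\ge\omega_i(1-u_i-v_i)$, so $\pi_i\ge(1-u_i-v_i)^+$. By Lemma \ref{l:circle} it suffices to show that $\pi(V)\ge1$. Choose a minimizing term at each node. If at most one of the types $1-u$ and $1-v$ is chosen, then \eqref{uc} applies. Otherwise $\pi_j=1-v_j$ and $\pi_i=1-u_i$ for some $i\ne j$. Consider the forward path from $j$ to $i$, and use $\pi_l\ge1-u_l-v_l$ at its inner nodes. The sum of $\pi$ over this path is at least its number of nodes minus the total $y$-value on its edges. By \eqref{m2}, this is at least one.
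\end{proof}

\section{Conclusion}\label{s:end}
For equal influence, the convex hull of LCIM has a polynomial size description in the original variables on all trees exactly when $\min\{b,n-b\}\le1$. At every other adoption level it still has a polynomial size extended formulation, while its facets can be exponentially many and, at intermediate rates, as complicated as the vertices of any rational polytope. At full adoption, the node inequalities and the cycle entry inequalities give the hull for all equal influence data exactly on the networks with node-disjoint cycles.

A description in the original variables remains open for cactus networks whose cycles share nodes, and for trees with $b=2$ or $b=n-2$. The cycle entry inequalities are valid on every network at full adoption, but we have not tested their effect in branch-and-cut.

\end{document}
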